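\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sP}{\mathscr{P}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Conventional order at every replica number]{Spin glass models with conventional order at every replica number}
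\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean-field spin glasses with independent bounded vector spins and an additional deterministic interaction, given by a continuous function of a bounded conventional order parameter. The covariance function has a locally Lipschitz gradient and need not be convex. We compute the limit of $\frac1{nN}\log\E Z_N^n$ for every real $n$. This extends the max-min formula of \cite{Chen} for the quenched free energy, which is the case $n=0$. For $n<0$, the maximum has to be taken over mixtures of values of the conventional order parameter, and we give examples where a single value is not enough. As a consequence, we obtain the lower large deviations of the free energy at speed $N$.
\end{abstract}

\maketitle

\section{Introduction}

A mean-field spin glass can carry two kinds of order. The overlap compares two replicas, whereas a \textit{conventional} order parameter, such as the magnetization, is read off a single one. Baldwin and Swingle \cite{BS} argued that the free energy is found by minimizing over the overlap parameter $\pi$ and then maximizing over the conventional parameter $m$. Chen \cite[Theorem~1.1]{Chen} proved this for vector spin glasses with a convex covariance function.

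The replica method starts from the moments $\E Z_N^n$ of the partition function, and the free energy only records their behavior near $n=0$. Here we determine the exponential rate of these moments for all real $n$, without convexity. For $n<1$, the answer takes the form
\begin{align*}
\lim_{N\to\infty}\frac1{nN}\log\E Z_N^n=\sup_{\m}\inf_\pi\mathcal P_n(\pi,\m),
\end{align*}
and larger values of $n$ reduce to this case. For $0\le n<1$, the variable $\m$ is one value of the conventional order parameter. For $n<0$, it is a probability distribution over such values. Indeed, negative moments are dominated by samples in which $Z_N$ is small, and such samples must lower all competing phases at once.

The main content of the paper is the case $n<0$. We follow the scheme used for $n=0$ in \cite{BCHIM}, which combines a concavity property with an approximate Hamilton--Jacobi equation, and three new arguments are needed. A minimax lemma reduces $Z_N^n$ to a product of negative powers of constrained partition functions that share the same disorder. A maximum principle gives concavity in the covariance, whatever the signs of the exponents. Finally, a negative power favors ties between competing states, so we must rule out that a constrained system splits into a few states that depend on the disorder. We do so by transporting these states along a path between two independent samples.

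\subsection{Setting}

For vectors or matrices of the same size, $a\cdot b$ is the entrywise inner product and $|a|$ is the associated norm. We write $\|a\|$ for the operator norm, and $\S^D_+$ for the cone of positive semi-definite $D\times D$ matrices, with its usual order. A configuration is a matrix $\sigma\in\R^{D\times N}$ with columns $\sigma_1,\dots,\sigma_N$, and the overlap is $R(\sigma,\sigma')=\sigma\sigma'^\intercal/N$. We assume the following.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item\label{A1} $P_1$ is a nonzero finite measure on the closed unit ball $\mathsf B$ of $\R^D$, and $P_N=P_1^{\otimes N}$.
\item\label{A2} $\xi:\R^{D\times D}\to\R$ has a locally Lipschitz gradient. For each $N$, there is a centered Gaussian process $H_N$ on $\R^{D\times N}$ with $\E H_N(\sigma)H_N(\sigma')=N\xi(R(\sigma,\sigma'))$.
\item\label{A3} $h:\R^D\to\R^d$ is bounded and measurable, and $G:\R^d\to\R$ is continuous.
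\end{enumerate}
With $m_N=\frac1N\sum_{i=1}^Nh(\sigma_i)$, set
\begin{align}\label{e.Z}
Z_N=\int\exp\Big(H_N(\sigma)-\frac N2\xi(R(\sigma,\sigma))+NG(m_N)\Big)\d P_N(\sigma).
\end{align}
For a random variable $Y$, write $\sE_\zeta Y=\zeta^{-1}\log\E e^{\zeta Y}$ if $\zeta\neq0$, and $\sE_0Y=\E Y$. The free energy at replica number $n$ is
\begin{align*}
F_N(n)=\frac1N\sE_n\log Z_N .
\end{align*}
Thus $F_N(0)$ is the quantity $F_N^{\mathsf{soc},G}$ of \cite[Theorem~1.1]{Chen}.

A \textit{mixture} is a finite family $\m=(w_j,\nu_j)_{1\le j\le J}$, where the $w_j$ are positive with sum $1$ and the $\nu_j$ are probability measures on $\mathsf B$. It is \textit{pure} if $J=1$. One should think of $\nu_j$ as the empirical measure of the spins in the $j$-th phase. We set
\begin{align*}
\cG(\nu)=G\Big(\int h\,\d\nu\Big)-\int\log\frac{\d\nu}{\d P_1}\,\d\nu ,
\end{align*}
with $\cG(\nu)=-\infty$ unless $\nu\ll P_1$.

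\subsection{Main results}

\begin{theorem}\label{t.main}
Assume \ref{A1}--\ref{A3}. For every $n<1$, the sequence $F_N(n)$ converges to
\begin{align}\label{e.main}
F(n)=\sup_{\m}\inf_{\pi\in\Pi_J(1)}\Big\{\sP_n(\pi,\m)+\sum_{j=1}^Jw_j\,\cG(\nu_j)\Big\},
\end{align}
where the supremum is over all mixtures if $n<0$, and over pure mixtures if $0\le n<1$.
\end{theorem}

The set $\Pi_J(1)$ of overlap parameters and the Parisi-type functional $\sP_n$ are defined in Section~\ref{s.functional}. They involve a single site and do not depend on $P_1$, $h$ or $G$.

To treat larger $n$, let $\ell\ge1$ be an integer. Then $Z_N^\ell$ is again of the form \eqref{e.Z}. The spins are $\ell^{-1/2}(\tau^1,\dots,\tau^\ell)\in\R^{\ell D}$, with $(\tau^u)$ distributed according to $P_1^{\otimes\ell}$. The covariance function is $a\mapsto\sum_{u,v}\xi(\ell a^{uv})$, where the $a^{uv}$ are the $D\times D$ blocks of $a$. The order parameter lists the averages $m^u$ of $h(\tau^u)$ and $m^{uv}$ of $\tau^u(\tau^v)^\intercal$, and the interaction is $\sum_uG(m^u)+\frac12\sum_{u\ne v}\xi(m^{uv})$. Let $F^{(\ell)}$ be the function \eqref{e.main} for this model.

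\begin{corollary}\label{c.all}
Under \ref{A1}--\ref{A3}, for every real $n$ and every positive integer $\ell>n$, the sequence $F_N(n)$ converges to $\ell^{-1}F^{(\ell)}(n/\ell)$.
\end{corollary}

\begin{corollary}\label{c.tail}
Assume \ref{A1}--\ref{A3} and let $u_-=\lim_{n\to-\infty}F(n)\in[-\infty,\infty)$. For every real $u\ne u_-$,
\begin{align*}
\lim_{N\to\infty}\frac1N\log\mathbb P\Big(\frac1N\log Z_N\le u\Big)=-\sup_{n\le0}\,n\big(u-F(n)\big)\in[-\infty,0].
\end{align*}
\end{corollary}

Mixtures cannot be avoided, even for $\xi(a)=a^2$ and $n$ close to zero.

\begin{proposition}\label{p.example}
Let $D=1$, let $\xi$ satisfy \ref{A2} and $\xi(0)=0<\xi(1)$, and let $n<0$. Take $P_1=\delta_0+\delta_1$ and $h(\tau)=\tau$. There is a quadratic polynomial $G$ for which the supremum in \eqref{e.main}, restricted to pure mixtures, is strictly less than $F(n)$.
\end{proposition}

The theorem and its corollaries are proved in Section~\ref{s.proofs}, and the proposition in Section~\ref{s.example}.

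\begin{remark}
As in \cite{Chen}, the correction $-\frac N2\xi(R(\sigma,\sigma))$ can be removed by appending $\tau\tau^\intercal$ to $h(\tau)$ and adding $\frac12\xi$ to $G$.
\end{remark}

\begin{remark}
Following \cite{BCHIM}, we use the whole law of a spin as the conventional order parameter. For convex $\xi$ and $n=0$, the formula in \cite{Chen} expresses the same limit using only $\int h\,\d\nu$. We do not prove such a reduction for $n\ne0$.
\end{remark}

\subsection{Related works}

At $n=0$, the max-min formula for convex $\xi$ is due to Panchenko \cite{PanVec} when the order parameter is the self-overlap, and to Chen \cite{Chen} in general. Chen and Issa \cite{CI} extended it to continuous $G$ and Mattis interactions. For non-convex $\xi$, convergence was proved by Ho \cite{Ho}, and the limit was identified for Ising spins in \cite{CIM,BM}. The closest work is that of Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}, who treat general vector spins with a prescribed empirical measure. The case $n=0$ of Theorem~\ref{t.main} follows from their results, and the case $0<n<1$ is a mild extension; see also the multiscale models in \cite{CCM}.

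Talagrand \cite{Tal} studied $\E Z_N^n$ for all real $n$ in the Sherrington--Kirkpatrick model and some of its generalizations, and found the limit for $n\ge0$. Both tails of the ground state energy of the spherical $2$-spin model in a field are treated in \cite{DZ}. In physics, negative replica numbers were studied by Dotsenko, Franz and M\'ezard \cite{DFM}. Solutions in which a one-replica parameter differs between groups of replicas appear in \cite{DM}.

We take from \cite{BCHIM} the tangent plane argument and the coupling in Section~\ref{s.pde}, and from \cite{CCM} the interpolation along secants. Lemma~\ref{l.levels} adapts an argument of Aronow and Lopatto, based on log-concavity given the configuration, in the form developed in \cite{BM,BCHIM,CCM}. Proposition~\ref{p.tangent} extends \cite[Theorem~5.1]{BCHIM} to negative exponents. Its proof is different and uses two ideas from geometry, Hamilton's maximum principle for tensors \cite{Ham} and Guillemin's description of Legendre transforms near the boundary of a polytope \cite{Gui}.

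\section{Proofs}\label{s.proofs}

Fix $n<1$ and write $n_\pm=\max(\pm n,0)$. In Sections~\ref{s.functional}--\ref{s.pde}, it is understood that $J=1$ if $n\ge0$. We will use that
\begin{align}\label{e.mono}
0\le\nabla\xi(a)\le\nabla\xi(b)\ \text{ if }0\le a\le b,
\qquad
\big(\nabla\xi(a^{ij})\big)_{i,j\le J}\in\S^{JD}_+\ \text{ if }a\in\S^{JD}_+.
\end{align}
The first part is shown as in \cite[Lemma~2.1]{BCHIM}. Symmetry of the covariance gives $\xi(a)=\xi(a^\intercal)$. Given $a,b_1,b_2\in\S^D_+$, take $N$ large and configurations $\sigma^e$, $e\in\{0,1\}^2$, with $R(\sigma^e,\sigma^{e'})=a+\sum_i\mathbf 1_{\{e_i=e'_i\}}b_i$. The variances of $H_N(\sigma^{00})-H_N(\sigma^{10})$ and of $\sum_e(-1)^{e_1+e_2}H_N(\sigma^e)$ are nonnegative. So the first and second differences of $\xi$ along $\S^D_+$ are nonnegative, which is the claim. The second part is the first one applied to $\sum_{i,j}\xi(a^{ij})$, the covariance function of $\sum_jH_N(\sigma^j)$.

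\subsection{Parisi-type functional}\label{s.functional}

For $c\ge0$, let $\Pi_J(c)$ be the set of $\pi=(\pi_*,\pi_1,\dots,\pi_J)$ such that $\pi_*=(\pi_*^{ij})_{i,j\le J}\in\S^{JD}_+$, and each $\pi_j:(n_+,1]\to\S^D_+$ is left-continuous and increasing, with $\pi_j\ge\pi_*^{jj}$ and $\tr\pi_j(1)\le c$. The matrix $\pi_*$ describes the overlaps between phases, and $\pi_j$ those inside phase $j$. For a function $f$ of a matrix, put
\begin{align*}
[f(\pi)]=n_-\sum_{i,j}w_iw_jf(\pi_*^{ij})+\sum_jw_j\int_{n_+}^1f(\pi_j(s))\,\d s,
\end{align*}
and define $[\pi\cdot q]$ in the same way. Let $L=\max\{\tr\nabla\xi(a):a\in\S^D_+,\ \tr a\le1\}$.

Let $\mathfrak R$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $q\in\Pi_J(L)$, let $W_j(\alpha)$ be a centered $\R^D$-valued Gaussian process with covariance $q_j(\alpha\wedge\alpha')-q_*^{jj}$ if $\alpha\wedge\alpha'>n_+$, and $0$ otherwise. For $z\in\R^D$ and bounded measurable $x_j:\mathsf B\to\R$, set
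\begin{align*}
\psi_j(z)=\E\log\iint\exp\Big((z+W_j(\alpha))\cdot\tau-\frac12q_j(1)\cdot\tau\tau^\intercal+x_j(\tau)\Big)\d\nu_j(\tau)\,\d\mathfrak R(\alpha).
\end{align*}
With $(z_1,\dots,z_J)$ a centered Gaussian vector of covariance $q_*$, define
\begin{align}
\varphi_n(q,\m)&=\inf_{x_1,\dots,x_J}\Big\{\sE_n\sum_jw_j\psi_j(z_j)-\sum_jw_j\int x_j\,\d\nu_j\Big\},\label{e.phi}\\
\sP_n(\pi,\m)&=\sup_{q\in\Pi_J(L)}\Big\{\varphi_n(q,\m)+\frac12[\pi\cdot q]\Big\}-\frac12[\xi(\pi)].\notag
\end{align}
We use two standard facts on cascades \cite{PanBook,CM}. At fixed $q_*$, the quantity $\psi_j(z)$ is Lipschitz in $q_j$ for the $L^1$ norm, uniformly in $z$, $x_j$ and $\nu_j$. If $q_j$ is a step path, then $\psi_j$ is obtained by applying $\sE_\zeta$ to the Gaussian increment at each jump $\zeta$, starting from the last one.

\subsection{Preliminaries}\label{s.prelim}

The Brascamp--Lieb inequality \cite{BL} states that a probability density proportional to $e^{-V}$, with $\nabla^2V\ge I$, satisfies
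\begin{align}\label{e.BL}
\Var f\le\E\,\nabla f\cdot(\nabla^2V)^{-1}\nabla f\le\E|\nabla f|^2 .
\end{align}
Let $X$ be a smooth function with bounded derivatives and let $K$ be a covariance matrix. Set $T_{\zeta,K}X(y)=\sE_\zeta X(y+K^{1/2}g)$, with $g$ standard Gaussian. Write $T=T_{\zeta,K}$, and let $\E'$ be the expectation tilted by $e^{\zeta X}$. Then
\begin{align}\label{e.T}
\begin{gathered}
\nabla TX=\E'\nabla X,\qquad\nabla^2TX=\E'\nabla^2X+\zeta\Cov'(\nabla X),\\
\partial_KTX=\tfrac12\big(\nabla^2TX+\zeta(\nabla TX)^{\otimes2}\big).
\end{gathered}
\end{align}
If $A=\nabla^2X\ge0$, then \eqref{e.T}, together with \eqref{e.BL} when $\zeta<0$, gives
\begin{align}\label{e.convex}
\nabla^2TX\ge\E'\,A^{1/2}\big(I+\zeta_-A^{1/2}KA^{1/2}\big)^{-1}A^{1/2}.
\end{align}
In particular, $T$ preserves convexity for every $\zeta\in\R$.

We now introduce a finite model. Fix an integer $k\ge2$ and set
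\begin{align*}
\kappa=\frac{1-n_+}k,\qquad\zeta_0=n_+-\frac{n_-}k,\qquad\zeta_l=n_++l\kappa\quad(1\le l\le k).
\end{align*}
Let $\Omega$ be a disjoint union of finite sets $\Omega_1,\dots,\Omega_J$. Let $\mathsf P:\Omega\to(0,1]$ restrict to a probability $\mathsf P_j$ on each $\Omega_j$. Let $\K$ consist of covariance matrices $K_*,K_0$ on $\Omega$, and $K_{j,l}$ on $\Omega_j$ for $1\le l<k$. Define $X_{j,k-1}(y)=\log\sum_{\omega\in\Omega_j}e^{y_\omega}$ and
\begin{align}\label{e.rec}
X_{j,l-1}=T_{\zeta_l,K_{j,l}}X_{j,l},\qquad Y=T_{\zeta_0,K_0}\sum_jw_jX_{j,0},\qquad X=T_{n,K_*}Y .
\end{align}
All these functions are convex. The cumulative kernels are $K_*$, $\bar K_0=K_*+K_0$ and, on $\Omega_j$, $\bar K_{j,l}=\bar K_0+K_{j,1}+\dots+K_{j,l}$. For $x\in\R^\Omega$, we put
\begin{align*}
\cF(\K,x)=X(y),\qquad\text{where }y_\omega=\log\mathsf P(\omega)+x_\omega-\tfrac12\bar K_{j,k-1}(\omega,\omega)\ \text{ for }\omega\in\Omega_j .
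\end{align*}

The recursion defines a probability measure. Starting from $y$, add the Gaussian increments in the order $*,0,1,\dots,k-1$, each tilted as in the corresponding operator $T$. This yields fields $y_*,y_0,y_{j,1},\dots,y_{j,k-1}$, at which the functions $Y,X_{j,0},X_{j,1},\dots,X_{j,k-1}$ will be evaluated. Then draw $\sigma^j\in\Omega_j$ with probability proportional to $\exp y_{j,k-1}(\cdot)$. In Sections~\ref{s.prelim}--\ref{s.pde}, expectations of these variables refer to this measure, and an index $l$ denotes conditioning on the increments up to level $l$. Given these increments, let $\tilde\sigma^j_l$ be a copy of $\sigma^j$ that is independent of everything else.

Let $\mathbf g$ collect the standard Gaussian coordinates used to reach $y_{j,k-1}$. Multiplying the tilts, we see that $(\mathbf g,\sigma^j)$ has density proportional to $\exp(y_{j,k-1}(\sigma^j)-V(\mathbf g))$, where
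\begin{align}\label{e.V}
V=\frac12|\mathbf g|^2+(\zeta_0-n)Y+\frac{n_-}k\sum_iw_iX_{i,0}+\kappa\sum_{l=0}^{k-1}X_{j,l}.
\end{align}
Every term is convex, and $y_{j,k-1}$ is affine in $\mathbf g$. Hence \eqref{e.BL} applies conditionally on $\sigma^j$.

By \eqref{e.T} and induction, $\mu_{j,l}=\nabla X_{j,l}$ is the conditional law of $\sigma^j$ at level $l$, and
\begin{align}\label{e.hess}
\nabla^2X_{j,l}=\diag\mu_{j,l}-\zeta_{l+1}\mu_{j,l}^{\otimes2}-\kappa\sum_{l<l'<k}\E_l\,\mu_{j,l'}^{\otimes2}.
\end{align}
Inserting this in \eqref{e.T}, we find the derivative of $\cF$ in a direction $\mathbf B$ of the kernels:
\begin{align}\label{e.der}
\begin{split}
-2\,\partial_{\mathbf B}\cF={}&\sum_{i,j}w_iw_j\,\E\Big[(\zeta_0-n)B_*(\sigma^i,\tilde\sigma^j_*)+\frac{n_-}k\bar B_0(\sigma^i,\tilde\sigma^j_0)\Big]\\
&+\kappa\sum_jw_j\sum_{l=0}^{k-1}\E\bar B_{j,l}(\sigma^j,\tilde\sigma^j_l).
\end{split}
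\end{align}
The weights are nonnegative and add up to $1-n$. So, if all entries of the cumulative kernels of $\K$ and $\K'$ differ by at most $\epsilon$, then
\begin{align}\label{e.lip}
|\cF(\K,x)-\cF(\K',x)|\le\tfrac12(1-n)\epsilon .
\end{align}
For continuous kernels on a compact set, this extends to arbitrary reference measures by approximation.

\subsection{Concavity in the covariance}

Call $(\K,x)$ \textit{balanced} if, for every $j$, the law of $\sigma^j$ is $\mathsf P_j$ and $\int x\,\d\mathsf P_j=0$.

\begin{proposition}\label{p.tangent}
If $(\K,x)$ and $(\K',x')$ are balanced, then
\begin{align*}
\cF(\K',x')\le\cF(\K,x)+\partial_{\K'-\K}\cF(\K,x).
\end{align*}
\end{proposition}

Below, a function is \textit{smooth} on a convex set if it is so in the relative interior and all its derivatives extend continuously to the set. A family $(X_\theta)$ of functions on $\R^\Omega$, indexed by a convex set, is \textit{regular} if the following holds.
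\begin{enumerate}[label={\rm(R\arabic*)}]
\item\label{R1} Adding $c$ to all coordinates in $\Omega_j$ adds $w_jc$ to $X_\theta$.
\item\label{R2} The function $\tilde X_\theta(\rho)=X_\theta(\log\rho)$ extends, smoothly in $(\theta,\rho)$, to all $\rho\in[0,\infty)^\Omega$ that vanish identically on no $\Omega_j$. Moreover, $\partial_\omega\tilde X_\theta>0$ there for every $\omega$.
\item\label{R3} If some coordinates of $\rho$ (possibly none) are set to zero, the Hessian in the logarithms of the others is positive definite modulo the directions in \ref{R1}.
\end{enumerate}
The function $\log\sum_\omega e^{y_\omega}$ is regular with $J=1$. A sum $\sum_jw_jX_j$ of regular functions of separate blocks, each with $J=1$, is regular. If $(X_\theta)$ is regular, then so is $(T_{\zeta,K}X_\theta)_{\theta,K}$. Indeed, this function extends as $\sE_\zeta\tilde X_\theta(\rho e^W)$, where $W=K^{1/2}g$. By \ref{R1}, derivatives of the integrand grow at most exponentially in $|W|$. We can thus differentiate under the expectation, and use \eqref{e.T} for derivatives in $K$. Property \ref{R3} follows from \eqref{e.convex}.

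Let $\Delta=\{\mu\in[0,\infty)^\Omega:\mu(\Omega_j)=w_j\text{ for all }j\}$.

\begin{lemma}\label{l.boundary}
Let $(X_\theta)$ be regular, and let $\Phi(\theta,\mu)=\inf_y\{X_\theta(y)-\mu\cdot y\}$ for $\mu$ in the relative interior of $\Delta$. Let $A(\theta,\mu)$ be the Hessian of $X_\theta$ at a minimizer. Then $\Phi+\sum_\omega\mu_\omega\log\mu_\omega$ and $A$ extend to all $\mu\in\Delta$, smoothly in $(\theta,\mu)$. The range of $A(\theta,\mu)$ is tangent to the smallest face of $\Delta$ containing $\mu$.
\end{lemma}

\begin{proof}
By \ref{R1}, we may take $\rho=e^y$ in $\Delta$. The gradient map is $\mu_\omega=\rho_\omega\partial_\omega\tilde X_\theta(\rho)$, and it sends each open face of $\Delta$ into itself. On each open face it is injective by \ref{R3}. It is also onto: since $\tilde X_\theta$ is bounded on $\Delta$, the function $\tilde X_\theta(\rho)-\mu\cdot\log\rho$ attains its minimum over the open face that contains $\mu$.

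At any point of $\Delta$, the differential of this map is block triangular. The block along the face is invertible by \ref{R3}, and the transverse block is diagonal with entries $\partial_\omega\tilde X_\theta>0$. Hence $\rho$ is a smooth function of $(\theta,\mu)$. The claims now follow from
\begin{align*}
\Phi+\sum_\omega\mu_\omega\log\mu_\omega=\tilde X_\theta(\rho)+\sum_\omega\mu_\omega\log\partial_\omega\tilde X_\theta(\rho),\qquad
A_{\omega\omega'}=\rho_\omega\partial_\omega\big(\rho_{\omega'}\partial_{\omega'}\tilde X_\theta\big),
\end{align*}
and from the fact that $A$ annihilates the directions in \ref{R1}.
\end{proof}

Given a regular family $(X_s)_{s\in[0,1]}$ and $\zeta\in\R$, apply this lemma to $T_{\zeta,K}X_s$. Let $\mathsf S(s,K,\mu)$ be the Hessian of $\Phi$ in the variables $(s,K)$. We call $(X_s)$ \textit{$\zeta$-concave} if $\mathsf S(s,0,\mu)\le0$ for all $s$ and $\mu$.

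\begin{lemma}\label{l.max}
Let $(X_s)$ be regular and $\zeta$-concave. Then it is $\zeta'$-concave for every $\zeta'\le\zeta$. Moreover, $(T_{\zeta,K(s)}X_s)$ is $\zeta$-concave for every affine family $K(s)$ of covariance matrices.
\end{lemma}

\begin{proof}
In this proof, $\nabla^2$ is the Hessian in $\mu$ on the tangent space of $\Delta$. In the relative interior of $\Delta$, we have $A=(-\nabla^2\Phi)^{-1}$ on this space. Using this and \eqref{e.T}, we get, for every direction $v$ in the variables $(s,K)$,
\begin{gather}
\partial_K\Phi=\tfrac12(A+\zeta\mu^{\otimes2}),\qquad\partial_vA=A(\nabla^2\partial_v\Phi)A,\label{e.A1}\\
\partial_v^2A=A(\nabla^2\partial_v^2\Phi)A+2A(\nabla^2\partial_v\Phi)\,\partial_vA.\label{e.A2}
\end{gather}
The singular part of $\Phi$ does not depend on $(s,K)$. So by Lemma~\ref{l.boundary}, each factor here is continuous on all of $\Delta$, and the identities hold there.

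At $K=0$, neither $\Phi$ nor $A$ depends on $\zeta$. By \eqref{e.A1}, if $v=(\dot s,B)$, then $\mathsf S(s,0,\mu)[v,v]$ depends on $\zeta$ only through the term $\frac\zeta2\tr(BABA)$. This term increases with $\zeta$, which proves the first claim.

Now fix $s$ and a covariance matrix $K$. For $t\in[0,1]$, let $\lambda(t)$ be the maximum of $\mathsf S(s,tK,\mu)[v,v]$ over $\mu\in\Delta$ and $|v|=1$. By \eqref{e.A1} and \eqref{e.A2},
\begin{align*}
\frac{\d}{\d t}\mathsf S[v,v]=\frac12K\cdot A\big(\nabla^2\mathsf S[v,v]\big)A+K\cdot A(\nabla^2\partial_v\Phi)\,\partial_vA .
\end{align*}
Evaluate this at a maximizer $(\mu,v)$, with $v=(\dot s,B)$. The first term is nonpositive, since the range of $A$ is tangent to the open face containing $\mu$. For the second, $v$ is an eigenvector of $\mathsf S$, so that for every symmetric matrix $B'$,
\begin{align*}
\tfrac12B'\cdot\partial_vA=\mathsf S[v,(0,B')]=\lambda(t)\,B\cdot B' .
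\end{align*}
Thus $\partial_vA=2\lambda(t)B$. It follows that the Lipschitz function $\lambda$ satisfies $\lambda'\le C|\lambda|$ almost everywhere, for some $C<\infty$. As $\lambda(0)\le0$, we get $\lambda(1)\le0$. So $\mathsf S\le0$ at every $(s,K)$. The second claim follows because $T_{\zeta,K}T_{\zeta,K(s)}=T_{\zeta,K+K(s)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.tangent}]
Run the recursion \eqref{e.rec} with $\K(s)=(1-s)\K+s\K'$. The function $X_{j,k-1}$ is $1$-concave: the operator $T_{1,K}$ only shifts its argument by half the diagonal of $K$, so that $\Phi$ is affine in $K$. By Lemma~\ref{l.max} and induction, $X_{j,0}$ is $\zeta_1$-concave.

If $n<0$, each $X_{j,0}$ is therefore $0$-concave, and so is $\sum_jw_jX_{j,0}$. Indeed, $T_{0,K}$ is linear, and the transform $\Phi$ of the sum is $\sum_jw_j\Phi_j(\mu|_{\Omega_j}/w_j)$. For either sign of $n$, applying Lemma~\ref{l.max} at the levels $0$ and $*$ now shows that $X$ is $n$-concave.

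Take $\mu=(w_j\mathsf P_j)_j$. The function $\inf_{x''}\{\cF(\K(s),x'')-\mu\cdot x''\}$ differs from the transform of $X$ by an affine function of $s$, and is thus concave in $s$. It lies below $\cF(\K(s),x)$. Since $\cF$ is convex in $x$, with gradient $\mu$ at a balanced pair, it equals $\cF(\K,x)$ at $s=0$ and $\cF(\K',x')$ at $s=1$. The inequality follows.
\end{proof}

\subsection{Concentration of the overlaps}\label{s.conc}

In this subsection and the next, we fix a finite set $S\subset\mathsf B$ and a mixture $\m$ whose measures are supported in $S$. A \textit{type} is the empirical measure of some $\sigma\in S^N$. Fix types $\nu_j^N\to\nu_j$. Let $\Omega_j$ be a copy of the set of configurations of type $\nu_j^N$, and let $\mathsf P_j$ be uniform.

Take $k=r^2$ and $\delta=r^{-3}$, for an integer $r\ge3$. Let $\Pi^k_J(c)$ be the set of $q\in\Pi_J(c)$ such that $q_j$ takes a constant value $q_{j,l}$ on $(n_++l\kappa,n_++(l+1)\kappa]$ for $0\le l<k$, with $q_{j,0}=q_*^{jj}$. For $t\in[0,1]$ and $q\in\Pi^k_J(L)$, we define $\K(t,q)$ as follows. For $\sigma\in\Omega_i$, $\sigma'\in\Omega_j$ and $R=R(\sigma,\sigma')$,
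\begin{gather*}
K_*=N\big(t\xi(R)+q_*^{ij}\cdot R\big),\qquad
K_0=\delta N\Big(\xi(R)+\mathbf 1_{\{i=j\}}\big(\tr R+(\tr R)^2\big)\Big),\\
K_{j,l}=N(q_{j,l}-q_{j,l-1}+\delta I)\cdot R\qquad(\text{when }i=j).
\end{gather*}
We take $x=0$. Permutations of the sites preserve these kernels and act transitively on each $\Omega_j$, so $(\K(t,q),0)$ is balanced. Write $M^j_l=\E_l\sigma^j$ for $l\in\{*,0,\dots,k-1\}$, and $M^j_k=\sigma^j$. The variance of a matrix is the sum of the variances of its entries. Constants $C$ are independent of $N,r,t,q$, while constants $C_r$ may also depend on $r$.

\begin{lemma}\label{l.levels}
For $N\ge r^5$ and every $j$, we have $\sum_{l=1}^{k-1}\Var R(\sigma^j,\tilde\sigma^j_l)\le Cr$.
\end{lemma}

\begin{proof}
We drop the index $j$. For $l\ge1$, realize the increment at level $l$ as
\begin{align*}
\sigma\mapsto\big(\sqrt\delta\,g_l+(q_l-q_{l-1})^{1/2}g'_l\big)\cdot\sigma,
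\end{align*}
with standard Gaussian coordinates $g_l,g'_l\in\R^{D\times N}$. Let $A_l$ be the Hessian of $X_l$ with respect to an external field $b\in\R^{D\times N}$ acting through $b\cdot\sigma$, and let $A_k=0$. By \eqref{e.T},
\begin{align}\label{e.Al}
A_{l-1}=\E_{l-1}A_l+\zeta_l\Cov_{l-1}(M_l),\qquad\text{and hence}\qquad\Cov_l(\sigma)\le A_l/\zeta_{l+1}.
\end{align}
For $1\le l<k$, Gaussian integration by parts and \eqref{e.Al} give
\begin{align*}
\Cov_{l-1}(g_l,M_l)=\sqrt\delta A_{l-1},\qquad\Cov_{l-1}(g_l)=I+\zeta_l\delta A_{l-1}.
\end{align*}
Apply the Cauchy--Schwarz inequality along a top eigenvector of $A_{l-1}$, with eigenvalue $\lambda$. We get $\E_{l-1}|M_l-M_{l-1}|^2\ge\delta\lambda^2/(1+\delta\lambda)\ge\lambda-\delta^{-1}$. Therefore
\begin{align}\label{e.pin}
\sum_{l=0}^{k-2}\E\|A_l\|\le N+k\delta^{-1}\le2N .
\end{align}

Split $\{r,\dots,k-r-1\}$ into blocks $\mathcal I=\{l_0,\dots,l_0+r-1\}$. For each block, put $M_{\mathcal I}=r^{-1}\sum_{l\in\mathcal I}M_l$ and $V_{\mathcal I}=\kappa\sum_{l\in\mathcal I}X_l$. Condition on $\sigma$ and fix $a\in\R^{D\times D}$ with $|a|=1$. Let $\partial$ be the derivative in $g_1$ in the direction $a\sigma/\sqrt\delta$. Then
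\begin{align*}
\partial V_{\mathcal I}=\kappa rN\,a\cdot R(M_{\mathcal I},\sigma),\qquad\partial^2V_{\mathcal I}\le\kappa N\sum_{l\in\mathcal I}\|A_l\|.
\end{align*}
Since $\nabla^2V\ge I+\nabla^2V_{\mathcal I}$ by \eqref{e.V}, inequality \eqref{e.BL} yields $\Var(\partial V_{\mathcal I}\mid\sigma)\le\E[\partial^2V_{\mathcal I}\mid\sigma]$. By symmetry, $\E[R(M_{\mathcal I},\sigma)\mid\sigma]$ does not depend on $\sigma$. As $\kappa r^2=1-n_+$, we obtain
\begin{align*}
\Var R(M_{\mathcal I},\sigma)\le\frac CN\sum_{l\in\mathcal I}\E\|A_l\| .
\end{align*}
For $l\in\mathcal I$, write $\tilde\sigma_l=(\tilde\sigma_l-M_l)+(M_l-M_{\mathcal I})+M_{\mathcal I}$. Using \eqref{e.Al} and $\zeta_{l+1}\ge1/r$ for the first term, we find
\begin{align*}
\Var R(\tilde\sigma_l,\sigma)\le\frac CN\Big(r\,\E\|A_l\|+\E|M_{l_0+r}-M_{l_0}|^2+\sum_{l'\in\mathcal I}\E\|A_{l'}\|\Big).
\end{align*}
By \eqref{e.pin} and the orthogonality of martingale increments, these bounds sum to at most $Cr$. There are at most $2r$ other levels, and each contributes at most $1$.
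\end{proof}

This lemma only controls an average over levels. When $n<0$, the level $*$ has a weight of order one in \eqref{e.der}, and it needs its own argument.

\begin{lemma}\label{l.root}
Let $n<0$ and fix $r$. For all $i,j$, we have $\Var R(\sigma^i,\tilde\sigma^j_*)\to0$ as $N\to\infty$, uniformly in $t$ and $q$.
\end{lemma}

\begin{proof}
Write $y_*=y+U_0g$ with $U_0=K_*^{1/2}$. Fix $j$, and put $\sigma=\sigma^j$, $M(g)=M^j_*$ and $\Gamma(g)=N^{-1}\Cov(\sigma\mid g)$. Note that $\tr\Gamma\le1$. We will show that $M$ is $C_r$-Lipschitz and that $\E\|\Gamma\|\to0$ uniformly. These two facts, for every $j$, imply the lemma. The second one lets us replace $R(\sigma^i,\tilde\sigma^j_*)$ by $R(M^i_*,M^j_*)$ in $L^2$. By the first one and \eqref{e.BL}, the latter has variance at most $C_r/N$.

\smallskip
\textit{Step 1.} We bound the derivatives of $M$ and $\Gamma$. The function $b\mapsto\zeta_0Y(y_*+K_0^{1/2}b)+|b|^2/2$ is a log-Laplace transform, hence convex. Since $\zeta_0<0$, this gives $K_0^{1/2}\nabla^2Y\,K_0^{1/2}\le|\zeta_0|^{-1}I$. Also, $0\le\nabla^2Y\le\diag\nabla Y$ by \eqref{e.T}, \eqref{e.convex} and \eqref{e.hess}.

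Let $U_1$ and $U_2$ be the matrices whose rows at $\sigma\in\Omega_j$ are $\sigma$ and $\sigma^{\otimes2}/\sqrt N$ respectively, and whose other rows vanish. By the choice of $K_0$, we have $U_eU_e^\intercal\le C_rK_0$ for $e=0,1,2$, and hence $\|U_e^\intercal\nabla^2Y\,U_e\|\le C_r$. For $e=1,2$, we also have $\tr(U_e^\intercal\nabla^2Y\,U_e)\le N$. Therefore
\begin{align*}
\|U_e^\intercal\nabla^2Y\,U_0\|\le C_r,\qquad|U_e^\intercal\nabla^2Y\,U_0|^2\le C_rN\qquad(e=1,2).
\end{align*}
These matrices are the Jacobians of $w_jM(g)$ and of $w_j\E[\sigma^{\otimes2}\mid g]/\sqrt N$. So $M$ is $C_r$-Lipschitz. Since $|M|\le\sqrt N$, we also get
\begin{align}\label{e.Gamma}
|\Gamma(g)-\Gamma(g')|\le C_rN^{-1/2}|g-g'|,\qquad\sum_\omega|\partial_{g_\omega}\Gamma|^2\le C_r .
\end{align}

The density of $g$ is proportional to $e^{-V_*}$, where $V_*=|g|^2/2-nY$ satisfies $I\le\nabla^2V_*\le C_rI$. Caffarelli's theorem \cite{Caf,CP} states that the Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{c_1/c_2}$-Lipschitz if $\nabla^2V_1\le c_1I$ and $\nabla^2V_2\ge c_2I$. So the Brenier map $\Theta$ from the standard Gaussian law to the law of $g$ is $1$-Lipschitz, and $\Theta^{-1}$ is $C_r$-Lipschitz.

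\smallskip
\textit{Step 2.} For each fixed $c$, we show that $\Var\Psi(g,\sigma)\to0$ uniformly over the functions $\Psi$ that are bounded by $2$ and $cN^{-1/2}$-Lipschitz in $(g,\sigma)$.

Given $\sigma$, the density of $\mathbf g$ is proportional to $e^{\phi(\sigma)\cdot\mathbf g-V}$, where $\phi(\sigma)=\nabla_{\mathbf g}\,y_{j,k-1}(\sigma)$. So $\Var(\Psi\mid\sigma)\le c^2/N$. Move $\phi(\sigma)$ to $\phi(\sigma')$ along a segment. The derivative of the mean of $\Psi(\cdot,\sigma)$ is a covariance, which is at most $cN^{-1/2}|\phi(\sigma)-\phi(\sigma')|$ by \eqref{e.BL}. Each kernel is $N$ times a Lipschitz function of the overlap, so $|\phi(\sigma)-\phi(\sigma')|^2\le Cd_H(\sigma,\sigma')$, where $d_H$ is the Hamming distance. Thus
\begin{align*}
\big|\E[\Psi\mid\sigma]-\E[\Psi\mid\sigma']\big|\le Cc\sqrt{d_H(\sigma,\sigma')/N}.
\end{align*}
By Maurey's inequality for uniform permutations \cite{Mau}, the $\epsilon N$-neighborhood of a subset of $\Omega_j$ of probability at least $1/2$ has probability at least $1-Ce^{-\epsilon^2N/C}$. Applying this on both sides of a median of $\E[\Psi\mid\sigma]$ proves the claim.

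\smallskip
\textit{Step 3.} Suppose that $\E\|\Gamma\|$ stays bounded away from zero along some sequence $(N,t_N,q_N)$ with $N\to\infty$. By \eqref{e.Gamma} and \eqref{e.BL}, each ordered eigenvalue of $\Gamma$ has variance at most $C_r/N$. Along a subsequence, these eigenvalues converge in probability to constants $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_1>0$ and $\sum_e\lambda_e\le1$. Choose $e$ and $b,b'$ with $\lambda_{e+1}<b<b'<\lambda_e$. Let $\chi$ vanish on $[0,b]$, equal $1$ on $[b',1]$, and be affine in between. With probability tending to one, $\chi(\Gamma(g))$ is a nonzero orthogonal projection, on whose range $\Gamma(g)\ge b'$. The matrix function $\chi$ is Lipschitz for the norm $|\cdot|$.

Let $\gamma=\Theta^{-1}(g)$, and let $\gamma'$ be a standard Gaussian vector independent of $(g,\sigma)$. For an integer $\ell$ and $0\le s\le\ell$, set
\begin{align*}
g^{(s)}=\Theta\Big(\gamma\cos\frac{s\pi}{2\ell}+\gamma'\sin\frac{s\pi}{2\ell}\Big),\qquad E_s=\chi\big(\Gamma(g^{(s)})\big).
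\end{align*}
Each $g^{(s)}$ has the law of $g$, we have $g^{(0)}=g$, and $g^{(\ell)}$ depends only on $\gamma'$. Along the quarter circle, position and velocity are independent standard Gaussian vectors. Since $\Theta$ is $1$-Lipschitz, the second bound in \eqref{e.Gamma} therefore gives $\E|E_s-E_{s+1}|^2\le C_r(b'-b)^{-2}\ell^{-2}$.

By a union bound, we can fix $\ell$, independently of $N$, such that the following event has probability at least $1/2$ for large $N$: for every $s$, the matrix $\Gamma(g^{(s)})$ has no eigenvalue in $(b,b')$ and has norm at least $b'$, and $\|E_s-E_{s+1}\|\le1/2$ for $s<\ell$. Let $v$ be a top unit eigenvector of $\Gamma(g^{(\ell)})$, chosen measurably from $\gamma'$, and put
\begin{align*}
u=E_0E_1\cdots E_{\ell-1}v,\qquad\Psi=N^{-1/2}\big(\sigma-M(g)\big)\cdot u .
\end{align*}
On our event, $E_s$ shortens vectors in the range of $E_{s+1}$ by a factor of at most $2$. So $u$ lies in the range of $E_0$ and $|u|\ge2^{-\ell}$. Hence
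\begin{align*}
\E\Psi^2=\E\,u\cdot\Gamma(g)u\ge\tfrac12b'4^{-\ell}.
\end{align*}
On the other hand, fix $\gamma'$. Then $u$ is a function of $g$, so $\Psi$ has mean zero. Moreover, $|\Psi|\le2$, and Step 1 shows that $\Psi$ is $cN^{-1/2}$-Lipschitz in $(g,\sigma)$, with $c$ independent of $N$ and $\gamma'$. Step 2 gives $\E\Psi^2\to0$, a contradiction.
\end{proof}

\subsection{A PDE approach}\label{s.pde}

For a type $\eta$, let $Z_N(\eta)$ be the average of $\exp(H_N(\sigma)-\frac N2\xi(R(\sigma,\sigma)))$ over the configurations of type $\eta$. The same $H_N$ is used for all types.

\begin{proposition}\label{p.hopf}
In the setting of Section~\ref{s.conc},
\begin{align}\label{e.hopf}
\lim_{N\to\infty}\frac1N\sE_n\sum_jw_j\log Z_N(\nu_j^N)=\inf_{\pi\in\Pi_J(1)}\sP_n(\pi,\m).
\end{align}
\end{proposition}

\begin{proof}
Let $f_N(t,q)=N^{-1}\cF(\K(t,q),0)$. By \eqref{e.lip}, setting $\delta$ to zero changes $f_N$ by at most $Ck\delta=C/r$. In particular, $f_N(1,0)$ is within $C/r$ of the quantity inside the limit in \eqref{e.hopf}.

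\smallskip
\textit{Step 1.} We derive the Hamilton--Jacobi equation. Define $p=p(t,q)$ by
\begin{align*}
p_*^{ij}=\E R(M_*^i,M_*^j),\qquad p_{j,0}=p_*^{jj},\qquad p_{j,l}=\E R(M^j_l,M^j_l)\quad(1\le l<k).
\end{align*}
It is continuous in $(t,q)$, and it belongs to $\Pi^k_J(1)$ because each $M^j$ is a martingale. The matrices $p_*^{ij}$ and $p_{j,l}$ are the means of the overlaps in Lemmas~\ref{l.root} and~\ref{l.levels}. We have $|\E\xi(R)-\xi(\E R)|\le C\Var R$. In \eqref{e.der}, the level $0$ has weight $O(1/k)$, and $\zeta_0-n=n_-(1-1/k)$. So for $N$ large enough, at every $(t,q)$ and for every $v\in\Pi^k_J(L)$,
\begin{align}\label{e.hj}
\Big|\partial_tf_N+\frac12[\xi(p)]\Big|+\Big|\partial_vf_N+\frac12[p\cdot v]\Big|\le\frac Cr,
\end{align}
where $\partial_v$ is the derivative in $q$ in the direction $v$.

\smallskip
\textit{Step 2.} We show that $f_N(1,0)$ is within $C/r$ of
\begin{align}\label{e.finite}
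\inf_{\pi\in\Pi^k_J(1)}\sup_{q\in\Pi^k_J(L)}\Big\{f_N(0,q)+\frac12[\pi\cdot q]-\frac12[\xi(\pi)]\Big\}.
\end{align}
With $p=p(1,0)$, Proposition~\ref{p.tangent} and \eqref{e.hj} give, for every $q$,
\begin{align*}
f_N(0,q)\le f_N(1,0)+\tfrac12[\xi(p)]-\tfrac12[p\cdot q]+C/r .
\end{align*}
This is the lower bound on $f_N(1,0)$.

For the upper bound, fix $\pi\in\Pi^k_J(1)$ and set $v(p)=\int_0^1\nabla\xi(up+(1-u)\pi)\,\d u$, with $\nabla\xi$ applied to each $D\times D$ block. By \eqref{e.mono}, we have $v(p)\in\Pi^k_J(L)$. Moreover, $[\xi(p)]-[p\cdot v(p)]=[\xi(\pi)]-[\pi\cdot v(p)]$. Consider the equation
\begin{align*}
\dot q(s)=v\big(p(1-s,q(s))\big),\qquad q(0)=0 .
\end{align*}
Up to time $1$, its Euler polygons stay in the compact convex set $\Pi^k_J(L)$, so it has a solution in this set by Peano's argument. By \eqref{e.hj},
\begin{align*}
\frac{\d}{\d s}f_N(1-s,q(s))\ge\frac12[\xi(\pi)]-\frac12[\pi\cdot\dot q(s)]-\frac Cr .
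\end{align*}
Integrating over $[0,1]$ gives the upper bound.

\smallskip
\textit{Step 3.} We show that $|f_N(0,q)-\varphi_n(q,\m)|\le C/r+o(1)$, uniformly in $q\in\Pi^k_J(L)$. We may set $\delta=0$. In \eqref{e.phi}, regard $x_j$ as a function on the support of $\nu_j$, normalized by $\int x_j\,\d\nu_j=0$. The objective is at least $\sum_jw_j\max x_j-C$, so it has a minimizer $x$. By the first-order condition, the corresponding one-site model is balanced.

For each $j$, couple $\sigma\sim\mathsf P_j$ and $\tau\sim\nu_j^{\otimes N}$ so that $\E d_H(\sigma,\tau)=o(N)$. To do so, change as few spins of $\tau$ as possible to reach the type $\nu_j^N$, and then apply the same uniform permutation to both. Use these couplings as the reference measures in Section~\ref{s.prelim}. Let $\K$ and $\K'$ be the kernels $\K(0,q)$ evaluated on the $\sigma$ and on the $\tau$ components respectively, and let $x'(\sigma,\tau)=\sum_{e=1}^Nx_j(\tau_e)$ on the $j$-th set.

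Each of the pairs $(\K,0)$ and $(\K',x')$ involves only one component and preserves its law, so both are balanced. The first has value $Nf_N(0,q)$. The second factorizes over the sites and has value $N\varphi_n(q,\m)$. At two points $(\sigma,\tau)$ and $(\sigma',\tau')$, the cumulative kernels differ by at most $C(d_H(\sigma,\tau)+d_H(\sigma',\tau'))$. By \eqref{e.der}, the derivative $\partial_{\K'-\K}\cF$ is thus $o(N)$ at both pairs. Applying Proposition~\ref{p.tangent} in both directions proves the claim.

\smallskip
Finally, every element of $\Pi_J(c)$ is within $c/k$, in the $L^1$ norm of each path, of an element of $\Pi^k_J(c)$ with the same matrix component. So \eqref{e.finite} is within $C/r+o(1)$ of the right side of \eqref{e.hopf}. Let $N\to\infty$ and then $r\to\infty$.
\end{proof}

\subsection{Proof of main results}

Mixtures enter through the next lemma.

\begin{lemma}\label{l.minimax}
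Let $n\le0$, and let $Y_1,\dots,Y_J$ be smooth, convex, $c$-Lipschitz functions of a standard Gaussian vector. Then, with the maximum over $w$ taken over probability vectors,
\begin{align*}
\sE_n\max_jY_j\le\max_w\sE_n\sum_jw_jY_j+c\sqrt J .
\end{align*}
\end{lemma}

\begin{proof}
Let $w$ be a maximizer, let $\bar Y=\sum_jw_jY_j$, and let $\E'$ be the expectation tilted by $e^{n\bar Y}$. Differentiating in $w$ towards each vertex gives $\E'Y_j\le\E'\bar Y$ for all $j$. Since $n\le0$, Jensen's inequality yields
\begin{align*}
\sE_n\max_jY_j-\sE_n\bar Y\le\E'\big[\max_jY_j-\bar Y\big]\le\E'\max_j(Y_j-\E'Y_j).
\end{align*}
The tilted law satisfies \eqref{e.BL}, so each $Y_j$ has variance at most $c^2$ under it. The right side is thus at most $c\sqrt J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
We write $o_\epsilon(1)$ for a quantity that tends to zero with $\epsilon$, uniformly in $N$.

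\smallskip
\textit{Step 1.} Suppose that $P_1$ has finite support $S$. Then $\cG$ is continuous on the probability measures on $S$. By Stirling's formula,
\begin{align}\label{e.types}
Z_N=\sum_\eta e^{N\cG(\eta)+O(\log N)}Z_N(\eta),
\end{align}
where the sum is over the polynomially many types. Given a mixture and types $\nu_j^N\to\nu_j$, put $Y_j=N\cG(\nu_j)+\log Z_N(\nu_j^N)$. Then $\log Z_N\ge\sum_jw_jY_j-o(N)$, and Proposition~\ref{p.hopf} gives $\liminf F_N(n)\ge F(n)$.

For the converse, let $\nu_1,\dots,\nu_J$ be an $\epsilon$-net for the total variation distance, and define $Y_j$ as above. For large $N$, each type $\eta$ is within $2\epsilon$ of some $\nu_j^N$. The uniform laws on these two types can be coupled so that $d_H\le2\epsilon N$. Apply \eqref{e.lip} on the disjoint union of these sets of pairs, with $K_*$ as the only nonzero kernel. It shows that replacing each $Z_N(\eta)$ in \eqref{e.types} by the corresponding $Z_N(\nu_j^N)$ changes $F_N(n)$ by at most $C\epsilon$. Therefore
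\begin{align*}
F_N(n)\le\frac1N\sE_n\max_jY_j+o_\epsilon(1)+o(1).
\end{align*}
The $Y_j$ are convex $C\sqrt N$-Lipschitz functions of a standard Gaussian vector.

If $n\ge0$, then $\sE_n\max_jY_j\le\max_j\sE_nY_j+o(N)$. This follows by bounding a maximum by a sum if $n>0$, and from Lemma~\ref{l.minimax} if $n=0$. We then apply Proposition~\ref{p.hopf} to each $Y_j$.

If $n<0$, we use Lemma~\ref{l.minimax}. The functions $w\mapsto N^{-1}\sE_n\sum_jw_jY_j$ are concave on $\R^J$, and they are locally bounded uniformly in $N$ by Gaussian concentration. They are thus equicontinuous on the simplex. They converge there pointwise by Proposition~\ref{p.hopf}, once zero weights are discarded, and so they converge uniformly.

In both cases $\limsup F_N(n)\le F(n)+o_\epsilon(1)$, and we let $\epsilon\to0$.

\smallskip
\textit{Step 2.} For general $P_1$, take a measurable map $\tau\mapsto\hat\tau$ from $\mathsf B$ to a finite subset of $\mathsf B$, with $|\hat\tau-\tau|\le\epsilon$ and $|h(\hat\tau)-h(\tau)|\le\epsilon$. Denote the image of a measure $\nu$ by $\hat\nu$. By \eqref{e.lip} and the continuity of $G$, replacing $P_1$ by $\hat P_1$ changes $F_N(n)$ by $o_\epsilon(1)$. It remains to check the same for \eqref{e.main}.

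In $\psi_j$, replace $\tau$ by $\hat\tau$ in the exponent, except inside $x_j$. By \eqref{e.lip} and approximation with step paths, this changes $\varphi_n(q,\m)$ by at most $C\epsilon$, uniformly in $q$ and $\m$. The first term in \eqref{e.phi} now depends on $x_j$ only through the integrals of $e^{x_j}$ over the fibers of the map. By Jensen's inequality, the infimum can then be restricted to $x_j$ that are constant on fibers, and it equals $\varphi_n(q,\hat\m)$, where $\hat\m=(w_j,\hat\nu_j)_j$.

Next, $G(\int h\,\d\nu)-G(\int h\,\d\hat\nu)=o_\epsilon(1)$. Lastly, the relative entropy of $\hat\nu$ with respect to $\hat P_1$ is at most that of $\nu$ with respect to $P_1$. Equality holds if $\d\nu/\d P_1$ is constant on fibers, and every probability measure that is absolutely continuous with respect to $\hat P_1$ is the image of such a $\nu$. So the two suprema differ by $o_\epsilon(1)$.
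\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.all}]
We have $\sE_n\log Z_N=\ell^{-1}\sE_{n/\ell}\log Z_N^\ell$ and $n/\ell<1$. Apply Theorem~\ref{t.main} to the model described before the corollary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.tail}]
Let $\Lambda_N(n)=nF_N(n)$, $\Lambda(n)=nF(n)$, and $\mathcal J(u)=\sup_{n\le0}\{nu-\Lambda(n)\}$. Markov's inequality gives the upper bound. This settles the case $u<u_-$, where $\mathcal J(u)=\infty$. If $u>F(0)$, both sides vanish, by Gaussian concentration and because $F$ is increasing. So let $u_-<u\le F(0)$.

The variance of $\log Z_N$ under the law tilted by $Z_N^n$ is $N\Lambda_N''(n)$. For $n\le0$ and finitely supported $P_1$, inequality \eqref{e.BL} gives $0\le\Lambda_N''\le C$, with $C$ depending only on $\xi$. This passes to general $P_1$ by the approximation in Step~2 above. Hence $\Lambda$ is $C^1$ on $(-\infty,0]$ and $\Lambda_N'\to\Lambda'$ there. Moreover, $\Lambda'$ increases from $u_-$ to $F(0)$.

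Given $u'\in(u_-,u)$, choose $n<0$ with $\Lambda'(n)=u'$. Under the tilted law, $N^{-1}\log Z_N$ converges in probability to $u'$. Undoing the tilt, we get
\begin{align*}
\liminf_{N\to\infty}\frac1N\log\mathbb P\Big(\frac1N\log Z_N\le u\Big)\ge\Lambda(n)-nu'=-\mathcal J(u').
\end{align*}
The function $\mathcal J$ is convex and finite on $(u_-,\infty)$, hence continuous there. Let $u'\uparrow u$.
\end{proof}

\section{Necessity of mixtures}\label{s.example}

By Proposition~\ref{p.hopf} and Stirling's formula, when $P_1$ has finite support, the value of a pure mixture in \eqref{e.main} is the limit free energy at replica number $n$ of the configurations of one type. Proposition~\ref{p.example} therefore says that, for $n<0$, the free energy of the whole system can exceed that of every phase.

\begin{proof}[Proof of Proposition~\ref{p.example}]
For $\lambda>0$, take $G(m)=\frac{1-n}2\xi(1)\,m-\lambda m(1-m)$. Keeping only the configurations $\mathbf 0$ and $\mathbf 1$, we have
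\begin{align*}
\log Z_N\ge\max\Big(0,\ H_N(\mathbf 1)+\frac{N|n|}2\xi(1)\Big)\ge\frac12H_N(\mathbf 1)+\frac{N|n|}4\xi(1).
\end{align*}
Applying $\sE_n$ gives $F(n)\ge|n|\xi(1)/8$, for every $\lambda$.

For $m\in[0,1]$, let $\mathcal H(m)$ be the limit \eqref{e.hopf} for the pure mixture with $\nu_1=(1-m)\delta_0+m\delta_1$. The function $\mathcal H$ is Lipschitz, by \eqref{e.lip} and the coupling of nearby types used above. For $m=0$ and $m=1$ the type contains a single configuration, so $\mathcal H(0)=0$ and $\mathcal H(1)=\frac{n-1}2\xi(1)$. The value of this pure mixture in \eqref{e.main} is
\begin{align*}
\Big(\mathcal H(m)+\frac{1-n}2\xi(1)\,m-m\log m-(1-m)\log(1-m)\Big)-\lambda m(1-m).
\end{align*}
The expression in parentheses is continuous, does not depend on $\lambda$, and vanishes at $m=0$ and $m=1$. So the supremum over $m$ tends to $0$ as $\lambda\to\infty$. For large $\lambda$, it is less than $|n|\xi(1)/8$.
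\end{proof}

\end{document}
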